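# On the Exact Delay Between Adam's Two Faces in Separable Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study full-batch Adam with a small stability constant $\epsilon$ and stepsizes $\eta_0(t+1)^{-a}$ on separable logistic regression. Fan and Szepesvári (2026) showed, for $1/3<a<1$, that Adam first nearly maximizes the max-norm margin and then needs $\epsilon^{-\Theta(1)/(1-a)}$ iterations to reach a target Euclidean margin. They left the exponent open, and we determine it. For almost every separable dataset the number of iterations is $\Theta(\epsilon^{-\kappa/(1-a)})$, where $\kappa$ is an explicit function of the data and the target alone. The same exponent is exact for every $0<a<1$ whenever the max-norm solution is unique. Without uniqueness we give a trajectory-dependent formula and show that the exponent can depend on the initialization. For almost every dataset we also improve their bound on the max-norm margin gap at the update transition from $(\log(1/\epsilon))^{-a}$ to the optimal order $1/\log(1/\epsilon)$, and extend the results to some momentum parameters with $\beta_1>\beta_2$.

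## 1 Introduction

On separable data, Adam maximizes the max-norm margin if its stability constant $\epsilon$ is zero (Zhang et al., 2024) and the Euclidean margin if $\epsilon$ is positive (Wang et al., 2022). Fan and Szepesvári (2026) proved that one run with small $\epsilon$ shows both behaviors. Write $\ell=\log(1/\epsilon)$. For $1/3<a<1$ and $\beta_1\le\beta_2$, they showed that the updates turn gradient-like after $\Theta(\ell^{1/(1-a)})$ iterations, with a max-norm margin gap of $O(\ell^{-a})$. A fixed Euclidean gap $\zeta$ is reached after $\tau_\zeta=\epsilon^{-\Theta(1)/(1-a)}$ iterations.

Their upper and lower bounds on $\tau_\zeta$ differ by a power of $1/\epsilon$. They asked for the true exponent, and whether the condition $\beta_1\le\beta_2$ can be relaxed.

Our main result closes this gap to a constant factor. For almost every separable dataset and every $1/3<a<1$,
$$
\tau_\zeta=\Theta\big(\epsilon^{-\kappa/(1-a)}\big),\qquad
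\kappa=\max_{0\le k\le m}\frac{\|r_k\|_2}{\sqrt{(\gamma_2-\zeta)^{-2}-\|q_k\|_2^2}}-1 .
$$
Here $\gamma_2$ is the optimal Euclidean margin, and the vectors $q_k,r_k$ are computed from the max-norm solution by solving finitely many hard-margin problems. For $a=1$ we obtain $\tau_\zeta=\exp(\Theta(\epsilon^{-\kappa}))$. The exponent remains exact for $0<a\le1/3$, a range the earlier analysis does not cover.

The formula has a simple interpretation. When the updates turn gradient-like, the unnormalized margin is about $\ell$. The weights then follow a polygonal path, and the margin grows by the logarithm of the cumulative stepsize. The target is met once the margin has grown by the factor $1+\kappa$.

This also explains the main difficulty. An error of size $e$ in the weights at the transition can change $\tau_\zeta$ by a factor $\exp(\Theta(e))$. A constant-factor result therefore needs $e=O(1)$, whereas the known estimate is $O(\ell^{1-a})$. We prove the bounded estimate, although the first-order corrections to Adam's steps need not be summable when $a\le1/2$.

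On the second question, we show that for almost every dataset the results extend to a data-dependent region with $\beta_1>\beta_2$, and that the time scales can break down when $\beta_1^2>\beta_2$. We do not settle all parameters in between. Our statements concern small $\epsilon$, and we do not compute the constants in $\Theta(\cdot)$.

## 2 Problem Setup and Preliminaries

Let $z_1,\dots,z_n\in\mathbb R^d$ be the inputs multiplied by their labels, and let $Z$ have rows $z_i^\top$. Define
$$
L(w)=\frac1n\sum_i\log(1+e^{-z_i^\top w}),\qquad \alpha_i(w)=\frac1{1+e^{z_i^\top w}},\qquad G(w)=\frac1n\sum_i\alpha_i(w),
$$
so that $g:=\nabla L=-\frac1n\sum_i\alpha_iz_i$. We write $L_t,G_t,g_t$ for the values at $w_t$.

Let $\rho(w)=\min_iz_i^\top w$. For $p\in\{2,\infty\}$, let $\widehat\gamma_p(w)=\rho(w)/\|w\|_p$ and $\gamma_p=\max_{w\ne0}\widehat\gamma_p(w)$. The data are assumed separable, so $\gamma_p>0$. Put
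$$
\mathcal M_\infty=\{u:\|u\|_\infty\le1,\ \rho(u)\ge\gamma_\infty\},\qquad
\gamma_{2|\infty}=\max_{u\in\mathcal M_\infty}\widehat\gamma_2(u),\qquad
\Delta_{\rm geom}=\gamma_2-\gamma_{2|\infty}.
$$

Adam (Kingma and Ba, 2015) starts from a fixed $w_0$ and $\bar m_{-1}=\bar v_{-1}=0$. With $\beta_1,\beta_2\in[0,1)$ and entrywise operations, it sets
$$
\bar m_t=\beta_1\bar m_{t-1}+(1-\beta_1)g_t,\qquad \bar v_t=\beta_2\bar v_{t-1}+(1-\beta_2)g_t^2,
$$
$$
m_t=\frac{\bar m_t}{1-\beta_1^{t+1}},\qquad v_t=\frac{\bar v_t}{1-\beta_2^{t+1}},\qquad D_t=\frac{m_t}{\sqrt{v_t}+\epsilon},\qquad w_{t+1}=w_t-\eta_tD_t .
$$
We take $\eta_t=\eta_0(t+1)^{-a}$ with $\eta_0>0$ and $a\in(0,1]$. Except in Proposition 8(ii), we assume $\beta_1^2<\beta_2$ or $\beta_1=\beta_2=0$; this includes all $\beta_1\le\beta_2$. Define
$$
K_\beta=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}},
$$
with $K_\beta=1$ if $\beta_1=\beta_2=0$. Then $K_\beta\ge1$, with equality when $\beta_1=\beta_2$.

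Fix $\delta\in(0,1)$. The update transition time and the Euclidean hitting time are
$$
T=\inf\{t:G_t\le\delta\epsilon\},\qquad
\tau_\zeta=\inf\{t\ge T:\gamma_2-\widehat\gamma_2(w_t)\le\zeta\}.
$$
For small $\epsilon$ these equal $T_1^\delta(\epsilon)$ and $\tau_\zeta^\delta(\epsilon)$ of Fan and Szepesvári (2026). We also write
$$
S_t=\sum_{s<t}\eta_s,\qquad V_t=S_t-S_T,\qquad Q_k=1+\sum_{t<T}\eta_t^k\quad(k=2,3).
$$

All statements are for sufficiently small $\epsilon$. The constants $c,C>0$, and those in $O,\Theta,\asymp$, may depend on the data and on $w_0,\beta_1,\beta_2,\eta_0,a,\delta,\zeta$. They never depend on $t$ or $\epsilon$.

The first lemma is a one-step form of the average update bound of Xie and Li (2024). It is proved in App. B.

**Lemma 1.** *If $\beta_1=\beta_2$, then $\|D_t\|_\infty\le1$. If $\beta_1<\beta_2$, there are a constant $\lambda>0$ and numbers $U_t[j]$ such that, for all $t\ge1$ and all $j$,*
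$$
|D_t[j]|\le1+\lambda\log\frac{U_{t+1}[j]}{U_t[j]},\qquad
c\,(\bar v_{t-1}[j]+\epsilon^2)\le U_t[j]\le C(G_t^2+\epsilon^2).
$$

The next estimates are essentially due to Fan and Szepesvári (2026) in their parameter range. App. A proves them in ours.

**Proposition 2.** *We have $T<\infty$, $G_T\asymp\epsilon$, $S_T\asymp\ell$, and $L_t\asymp G_t\asymp e^{-\rho(w_t)}$ for all $t$. Moreover,*
$$
G_t\le Ce^{-cS_t},\qquad \epsilon/G_t\le Ce^{-c(S_T-S_t)}\qquad(t\le T),\tag{1}
$$
$$
G_t\asymp\epsilon/(1+V_t)\qquad(t\ge T).\tag{2}
$$

Hence $Q_k$ has order $1$ if $ka>1$, order $\log\ell$ if $ka=1$, and order $\ell^{(1-ka)/(1-a)}$ if $ka<1$. In all cases $Q_3\le CQ_2\le CS_{\lceil\ell\rceil}=o(\ell)$.

Finally, we define the generic case. Let $\mathcal P$ be the probability simplex in $\mathbb R^n$. The minimax theorem gives $\gamma_\infty=\min_{p\in\mathcal P}\|Z^\top p\|_1$. Call the dataset *regular* if the following hold.

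- **(R1)** $\mathcal M_\infty$ is a single point $u$, and $\|Z^\top p\|_1$ has a unique minimizer $p^*\in\mathcal P$.
- **(R2)** If $(z_i)_{i\in B}$ is linearly independent and $q_B$ is the minimum-norm solution of $z_i^\top q=1$ for $i\in B$, then $z_i^\top q_B\ne1$ for all $i\notin B$.
- **(R3)** No coordinate of $g_0$ is zero.

**Proposition 3.** *For each $w_0$, Lebesgue-almost every separable dataset is regular.*

Under (R1), let $b=Z^\top p^*$ and $J=\operatorname{supp}b$, and define
$$
\gamma^+=\min\{\|Z^\top p\|_1:\ p\in\mathcal P,\ (Z^\top p)_j=0\text{ for some }j\in J\},
$$
with $\min\emptyset=\infty$. Uniqueness of $p^*$ gives $\gamma^+>\gamma_\infty$.

## 3 Main Results

We work in two settings.

- **General setting:** the dataset is any separable one, and $\beta_1\le\beta_2$.
- **Regular setting:** the dataset is regular, and either $\beta_1\le\beta_2$ or $K_\beta\gamma_\infty<\gamma^+$.

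For each regular dataset and each $\beta_2>0$, the regular setting includes an interval of values $\beta_1>\beta_2$.

We first locate the weights at the transition. Let $u_\epsilon$ be the point of $\mathcal M_\infty$ nearest to $\gamma_\infty w_T/\ell$, and put $e_\epsilon=\|w_T-\ell u_\epsilon/\gamma_\infty\|_2$.

**Theorem 4.** *(i) In the general setting, $e_\epsilon=O(S_{\lceil\ell\rceil})$. If (R3) holds, then $e_\epsilon=O(Q_2)$.*

*(ii) In the regular setting, $e_\epsilon=O(Q_3)$.*

*In both settings, $\gamma_\infty-\widehat\gamma_\infty(w_T)=O(e_\epsilon/\ell)$. In particular, in the regular setting with $a\in(1/3,1]$,*
$$
w_T=\frac{\ell}{\gamma_\infty}u+O(1),\qquad \gamma_\infty-\widehat\gamma_\infty(w_T)=O(1/\ell).
$$

The first bound in (i) is the rate of Fan and Szepesvári, extended to $a\le1/3$. The other two bounds are sharper. Part (ii) has two ingredients; App. C gives the proofs.

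**1. Convergence of the dual weights.** The softmax weights of the examples approach $p^*$ within a time independent of $\epsilon$. The natural potential is their Kullback–Leibler divergence from $p^*$. Adam's steps can exceed unit speed and increase this potential, so we add a correction built from Lemma 1.

**2. Cancellation between coordinates.** Once the weights are near $p^*$, every coordinate in $J$ moves with speed $1+O(\eta_t)$, apart from the effect of $\epsilon$. Summing these errors would cost $Q_2$. However, their first-order parts are increments of sequences that stay within a bounded distance of each other. They cancel between coordinates up to $O(1)$, which leaves only $Q_3$.

**Euclidean Optimality.** For $u\in\mathcal M_\infty$, set $s_0=1$ and $x_0=u/\gamma_\infty$. Given $s_k$ and $x_k$, define
$$
I_k=\{i:z_i^\top x_k=s_k\},\qquad q_k=\arg\min\{\|q\|_2:\ z_i^\top q\ge1\text{ for all }i\in I_k\},
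$$
$$
s_{k+1}=s_k+\min_{i:\,z_i^\top q_k<1}\frac{z_i^\top x_k-s_k}{1-z_i^\top q_k},\qquad x_{k+1}=x_k+(s_{k+1}-s_k)q_k .
$$
Thus $q_k$ is the hard-margin solution for the examples that currently have the smallest margin. The recursion stops at some $m<2^n$ with $s_{m+1}=\infty$ (Lemma 11). Put
$$
r_k=x_k-s_kq_k,\qquad x_u(s)=sq_k+r_k\quad(s_k\le s<s_{k+1}).
$$
This is the margin-growth path of Xiao and Jia (2026), parametrized by its margin. Adam follows it for all time after $T$.

**Theorem 5.** *Let $\sigma_t=1+\ell^{-1}\log(1+V_t)$. For every $t\ge T$,*
$$
\|w_t-\ell\,x_{u_\epsilon}(\sigma_t)\|_2\le
\begin{cases}
C\big(e_\epsilon+\sqrt{\ell\sigma_t}\big)&\text{in the general setting,}\\
CQ_3&\text{in the regular setting.}
\end{cases}
$$

Assume $\Delta_{\rm geom}>0$, fix $\zeta\in(0,\Delta_{\rm geom})$, and define
$$
\kappa(u,\zeta)=\max_{0\le k\le m}\frac{\|r_k\|_2}{\sqrt{(\gamma_2-\zeta)^{-2}-\|q_k\|_2^2}}-1.\tag{3}
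$$

**Theorem 6.** *We have $c\le\kappa(u,\zeta)\le C$ for all $u\in\mathcal M_\infty$, and*
$$
\log S_{\tau_\zeta}=\kappa(u_\epsilon,\zeta)\,\ell+
\begin{cases}
O\big(e_\epsilon+\sqrt\ell\big)&\text{in the general setting,}\\
O(Q_3)&\text{in the regular setting.}
\end{cases}
$$
*Both errors are $o(\ell)$. The same estimates hold for the last time at which the Euclidean gap exceeds $\zeta$.*

Theorems 5 and 6 are proved in App. D. Since $S_t\asymp t^{1-a}$ for $a<1$ and $S_t=\eta_0\log t+O(1)$ for $a=1$, the iteration counts follow directly.

**Corollary 7.** *Write $\kappa=\kappa(u_\epsilon,\zeta)$. If $\mathcal M_\infty$ is a single point, then $\kappa$ depends only on the data and $\zeta$. In the regular setting,*
$$
\tau_\zeta=\Theta\big(\epsilon^{-\kappa/(1-a)}\big)\quad(1/3<a<1),\qquad
\tau_\zeta=\exp\big(\Theta(\epsilon^{-\kappa})\big)\quad(a=1).
$$
*In either setting,*
$$
\tau_\zeta=\epsilon^{-\kappa/(1-a)+o(1)}\quad(0<a<1),\qquad
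\tau_\zeta=\exp\big(\epsilon^{-\kappa+o(1)}\big)\quad(a=1).
$$

The results for the general setting also hold for multiclass cross-entropy (App. F).

**Examples.** For the single example $z=(1,2)$, the path has one piece, with $\|q_0\|_2^2=1/5$ and $\|r_0\|_2^2=1/45$. A target of $99\%$ of the optimal Euclidean margin gives $\kappa\approx1.34$. With $a=1/2$, the iteration count therefore has exponent about $2.68$. Three further examples show the limits of possible improvement (App. E).

**Proposition 8.**

*(i) There are a regular dataset and a $w_0$ with $\gamma_\infty-\widehat\gamma_\infty(w_T)\ge c/\ell$.*

*(ii) If $\beta_1^2>\beta_2$, then for every $\eta_0$ and $a$ there is a regular dataset on which $T=O(\log\ell)$ from $w_0=0$. In particular, $S_T\asymp\ell$ fails.*

*(iii) Let $\beta_1=\beta_2=0$ and $a<1$. There are a dataset with $\Delta_{\rm geom}>0$ and two initializations such that, for each $\zeta\in(0,\Delta_{\rm geom})$, the two values of $\ell^{-1}\log\tau_\zeta$ stay a positive distance apart as $\epsilon\downarrow0$.*

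By (iii), no formula in the data and $\zeta$ alone gives $\kappa$ for all datasets.

## 4 Related Work

Gradient descent on separable data converges to the Euclidean max-margin direction, with a bounded residual for almost every dataset (Soudry et al., 2018). Ji and Telgarsky (2021) analyze it through the dual weights, a viewpoint that motivates our potential. Xiao and Jia (2026) introduced the polygonal path for gradient descent from an initialization of size $R$. They prove tracking errors $O(\sqrt R)$, or $O(\log R)$ for small steps, on fixed rescaled time windows. The path and the use of nonexpansiveness to track it are theirs. Our bounded error on each piece adapts the offset construction of Soudry et al. Wu et al. (2026) use a related summable-perturbation argument for Muon.

For Adam, the proxy $G$ and the moment-tracking method come from Zhang et al. (2024), who also assume (R3). The first-order correction to Adam's step appears in the backward error analysis of Cattaneo et al. (2024). Gronich and Vardi (2026) show, in continuous time with $\epsilon=0$, that coordinates have asymptotically equal speeds if the gradient direction converges to a vector of full support. Wang et al. (2026) study an annealed stability constant without momentum. The closest work is Fan and Szepesvári (2026). From it we take the stopping times, the use of Hoffman's bound, and the view of the late phase as perturbed normalized gradient descent.

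## 5 Conclusion

We determined the exponent of Adam's delay in reaching a target Euclidean margin. For almost every dataset and $1/3<a<1$, the delay is now known up to a constant factor. Open questions include the leading constant, the true size of the subpolynomial factor for $a\le1/3$, and the remaining momentum parameters with $\beta_2<\beta_1\le\sqrt{\beta_2}$.

## A Preliminaries

We use only three elementary properties of the loss.

- **(P1)** $g=-\frac1n\sum_i\alpha_iz_i$, $G\le1$, and each $\log\alpha_i$ is Lipschitz. Hence $\|\nabla^2L\|\le CG$.
- **(P2)** $\alpha_i(w)=e^{-z_i^\top w}(1+O(G(w)))$.
- **(P3)** On each sublevel set of $L$, we have $L\asymp G\asymp e^{-\rho}$.

The vector $-g/G$ lies in the convex hull of the $z_i$, which excludes $0$. Therefore $\|g\|_\infty\asymp G$.

**Lemma 9.** *For all $t$ and $j$, we have $\|D_t\|_\infty\le K_\beta+C\eta_t$ and*
$$
\|m_t-g_t\|_1+\|\sqrt{v_t}-|g_t|\|_1\le C\eta_tG_t,\qquad \|g_{t-1}-g_t\|_1\le C\eta_tG_t\quad(t\ge1),\tag{4}
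$$
$$
\Big|D_t[j]-\frac{g_t[j]}{|g_t[j]|+\epsilon}\Big|\le\frac{C\eta_tG_t}{|g_t[j]|+\epsilon}.\tag{5}
$$

*Proof.* For $\beta_2>0$, Cauchy–Schwarz gives
$$
\bar m_t^2\le(1-\beta_1)^2\sum_k(\beta_1^2/\beta_2)^k\sum_k\beta_2^kg_{t-k}^2\le K_\beta^2\bar v_t .
$$
Thus $\|D_t\|_\infty\le K_\beta/(1-\beta_1^{t+1})$, which also holds if $\beta_1=\beta_2=0$. This proves the first claim.

For $0\le k\le t$, we have $S_t-S_{t-k}\le S_k$ and $S_t-S_{t-k}\le k\eta_{t-k}\le k(k+1)\eta_t$. By (P1),
$$
\|g_{t-k}-g_t\|_1\le CG_t\big(e^{C(S_t-S_{t-k})}-1\big)\le Ck(k+1)e^{CS_k}\eta_tG_t .
$$
The bias-corrected averaging weights sum to one and are at most $\beta_1^k$, respectively $\beta_2^k$, at lag $k$. The triangle inequality, applied in a weighted Euclidean norm for $\sqrt{v_t}$, bounds the first expression in (4) by
$$
\sum_k(\beta_1^k+\beta_2^{k/2})\|g_{t-k}-g_t\|_1 .
$$
Since $S_k=o(k)$, this gives (4). Finally, (5) follows from the entrywise identity
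$$
D_t(|g_t|+\epsilon)-g_t=m_t-g_t+D_t(|g_t|-\sqrt{v_t}).\qquad\square
$$

*Proof of Proposition 2.* Let $\phi_t=G_t/(G_t+\epsilon)$. Lemma 9 gives $\|D_t\|_\infty\le C\min\{1,G_t/\epsilon\}\le C\phi_t$. By (P1), $G$ changes by a bounded factor along one step. Taylor's theorem and (5) therefore give
$$
L_t-L_{t+1}=\eta_t\sum_j\frac{g_t[j]^2}{|g_t[j]|+\epsilon}+O(\eta_t^2G_t\phi_t).
$$
The sum has order $G_t\phi_t$. So there is a constant $t_0$ with
$$
L_t-L_{t+1}\asymp\eta_tG_t\phi_t\qquad(t\ge t_0).
$$
The iterates up to $t_0$ are bounded uniformly in $\epsilon$. Hence $L_t\le C$ for all $t$, and (P3) applies. Also $G_t\ge G_0e^{-CS_t}$, so $T>t_0$ for small $\epsilon$.

For $t_0\le t<T$ we have $\phi_t\asymp1$, and thus $\log(L_t/L_{t+1})\asymp\eta_t$. It follows that $T$ is finite. From $G_T\le\delta\epsilon<G_{T-1}$ we get $G_T\asymp\epsilon$. Summing then yields $S_T\asymp\ell$ and (1).

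For $t\ge T$, monotonicity of the loss gives $G_t\le C\epsilon$, so $\phi_t\asymp G_t/\epsilon$. Hence $\epsilon/L_{t+1}-\epsilon/L_t\asymp\eta_t$, and summing gives (2). $\square$

Define the smoothed margin and the dual weights by
$$
f(w)=-\log\sum_ie^{-z_i^\top w},\qquad p_i(w)=e^{f(w)-z_i^\top w}.
$$
The function $f$ is concave with bounded Hessian, $\nabla f=Z^\top p$, and $\rho-\log n\le f\le\rho$. Put $p_t=p(w_t)$ and $E_t=e^{-f(w_t)}/n\asymp G_t$. By (P2),
$$
-g_t/E_t=Z^\top p_t+O(G_t).\tag{6}
$$
Let $\xi_t=\eta_t+G_t+\epsilon/G_t$. By (5), $\langle g_t,D_t\rangle=\|g_t\|_1+O(\epsilon+\eta_tG_t)$. Expanding $f$ and using (6), we obtain
$$
f(w_{t+1})-f(w_t)=\eta_t\big(\|Z^\top p_t\|_1+O(\xi_t)\big).\tag{7}
$$
Since the stepsizes are bounded, (1) and comparison with an integral give
$$
\sum_{t<T}\eta_t(G_t+\epsilon/G_t)\le C.\tag{8}
$$

## B Proof of Lemma 1

Fix $j$. Starting from $P_{-1}=N_{-1}=0$, let
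$$
P_t=\beta_1P_{t-1}+(1-\beta_1)(g_t[j]^2+\epsilon^2),\qquad N_t=\beta_2N_{t-1}+(1-\beta_2)(g_t[j]^2+\epsilon^2).
$$
Jensen's inequality and $\beta_1\le\beta_2$ give
$$
D_t[j]^2\le\frac{P_t/(1-\beta_1^{t+1})}{N_t/(1-\beta_2^{t+1})}\le\frac{P_t}{N_t}.
$$
If $\beta_1=\beta_2$, the last ratio is $1$.

Otherwise let $A=(1-\beta_1)/(1-\beta_2)>1$ and $U_t=(AN_t-P_t)/(A-1)$. Since $A(\beta_2-\beta_1)=(1-\beta_1)(A-1)$, we have
$$
U_0=0,\qquad U_{t+1}=\beta_1U_t+(1-\beta_1)N_t .
$$
Thus $(1-\beta_1)N_{t-1}\le U_t\le AN_t/(A-1)$. Together with (4), this gives the stated bounds on $U_t$.

For $t\ge1$, concavity of the logarithm gives $\log(U_{t+1}/U_t)\ge(1-\beta_1)\log(N_t/U_t)$. Therefore
$$
\frac{P_t}{N_t}=1+(A-1)\Big(1-\frac{U_t}{N_t}\Big)\le1+(A-1)\log\frac{N_t}{U_t}\le1+\frac{A-1}{1-\beta_1}\log\frac{U_{t+1}}{U_t}.
$$
The claim follows from $|D_t[j]|\le(1+D_t[j]^2)/2$. $\square$

## C Adam's Max-Norm Margin at the Transition

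### C.1 Proof of Theorem 4(i)

Sum (7) and use $\|Z^\top p_t\|_1\ge\gamma_\infty$, (8), and $\rho(w_T)=\ell+O(1)$. This gives $\gamma_\infty S_T\le\ell+CQ_2$.

We claim that $\|w_T\|_\infty\le S_T+CS_r$ for $r=\lceil\ell\rceil$, and also for $r=1$ under (R3). The claim is immediate if $r\ge T$ or $\beta_1=\beta_2$. Otherwise, choose a constant $\bar U$ bounding every $U_t[j]$, and put $y_t=\log(\bar U/U_t[j])\ge0$. Since $\eta_t$ decreases, Lemma 1 gives
$$
\sum_{t=r}^{T-1}\eta_t(|D_t[j]|-1)\le\lambda\sum_{t=r}^{T-1}(\eta_ty_t-\eta_{t+1}y_{t+1})\le\lambda\eta_ry_r .
$$
For $r=\lceil\ell\rceil$, we have $\eta_ry_r\le C\eta_r\ell\le CS_r$. Under (R3), we have $y_1\le C$. As $\|w_r\|_\infty\le CS_r$, the claim follows.

Consequently, $\gamma_\infty w_T/\ell$ violates each linear inequality defining $\mathcal M_\infty$ by at most $C(Q_2+S_r)/\ell$. By Hoffman (1952), the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its inequalities. Hence $e_\epsilon\le C(Q_2+S_r)$, which proves both bounds.

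The bound on the margin gap holds in either setting because $\widehat\gamma_\infty$ is scale invariant and Lipschitz near $\mathcal M_\infty$. $\square$

### C.2 Convergence of the Dual Weights

For $\Lambda>0$, let $T_\Lambda=\max\{t:S_t\le S_T-\Lambda\}$.

**Lemma 10.** *In the regular setting, for every $\vartheta>0$ there are $t_2$ and $\Lambda$, independent of $\epsilon$, such that $\|p_t-p^*\|_1\le2\sqrt\vartheta$ for $t_2\le t\le T_\Lambda$.*

*Proof.* Let $\Gamma_t=\|Z^\top p_t\|_1-\gamma_\infty\in[0,C]$ and
$$
\mathcal K_t=\mathrm{KL}(p^*\|p_t)=\langle b,w_t\rangle-f(w_t)+\sum_ip_i^*\log p_i^*\ge0 .
$$
By (7) and $\|b\|_1=\gamma_\infty$,
$$
\mathcal K_{t+1}-\mathcal K_t\le\eta_t\Big(\sum_{j\in J}|b_j|(|D_t[j]|-1)-\Gamma_t+C\xi_t\Big).\tag{9}
$$
We construct $\Psi_t\ge\mathcal K_t$ such that, for all $t<T$ beyond a constant time,
$$
\Psi_{t+1}\le\Psi_t-c_1\eta_t\Gamma_t+C_1\eta_t\xi_t.\tag{10}
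$$

*Case $\beta_1<\beta_2$.* For $t\le T$ we have $\epsilon\le CG_t$. So for a suitable constant $C_0$,
$$
y_t[j]:=\log\big(C_0E_t^2/U_t[j]\big)\ge0\qquad(1\le t\le T).
$$
Since $|\log(E_{t+1}/E_t)|\le C\eta_t$, Lemma 1 gives
$$
|D_t[j]|-1\le\lambda(y_t[j]-y_{t+1}[j])+C\eta_t .
$$
Set $\Psi_t=\mathcal K_t+\lambda\eta_t\sum_{j\in J}|b_j|y_t[j]$. Then (9) and $\eta_{t+1}\le\eta_t$ give (10).

*Case $\beta_1\ge\beta_2$.* Here $K_\beta\gamma_\infty<\gamma^+$. Set $\Psi_t=\mathcal K_t$ and fix $\gamma'\in(K_\beta\gamma_\infty,\gamma^+)$.

If $\|Z^\top p_t\|_1\ge\gamma'$, Lemma 9 bounds the bracket in (9) by $K_\beta\gamma_\infty-\gamma'+C\xi_t$. This gives (10), because $\Gamma_t$ is bounded.

If $\|Z^\top p_t\|_1\le\gamma'$, compactness gives $|(Z^\top p_t)_j|\ge c$ for all $j\in J$. For large $t$, (1) and (6) then give $|g_t[j]|\ge cG_t$. By (5), $|D_t[j]|\le1+C\eta_t$, and (10) follows again.

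Next, in both cases there is $\omega>0$ such that, for $t\le T$ beyond a constant time,
$$
\Gamma_t<\omega\quad\Longrightarrow\quad\Psi_t<\vartheta.\tag{11}
$$
Indeed, by uniqueness of $p^*$ and compactness, a small $\Gamma_t$ forces $p_t$ close to $p^*$, so that $\mathcal K_t<\vartheta/2$. In the first case, (4) and (6) also give $|g_{t-1}[j]|\ge cG_t$ for $j\in J$. Hence $y_t[j]\le C$ by Lemma 1, and $\Psi_t-\mathcal K_t\le C\eta_t$.

By (1), we can choose constants $t_1$ and $\Lambda$ such that on $[t_1,T_\Lambda]$ both (10) and (11) hold and
$$
C_1\xi_t\le\min\{c_1\omega/2,\ \vartheta/\eta_0\}.
$$
On this interval, $\Psi_t$ drops by at least $c_1\omega\eta_t/2$ whenever $\Psi_t\ge\vartheta$, and it never rises by more than $\vartheta$ in one step.

Finally, $\Psi_{t_1}$ is bounded uniformly in $\epsilon$. This is because $w_{t_1}$ is bounded and, in the first case, $U_{t_1}[j]\ge c\beta_2^{t_1-1}g_0[j]^2>0$ by (R3). Since $\sum_t\eta_t=\infty$, there is a constant $t_2$ with $\Psi_t\le2\vartheta$ on $[t_2,T_\Lambda]$. Pinsker's inequality $\|p_t-p^*\|_1^2\le2\mathcal K_t$ finishes the proof. $\square$

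### C.3 Proof of Theorem 4(ii)

**Part 1.** Every solvable linear program has a strictly complementary primal–dual optimal pair (Goldman and Tucker, 1956). We apply this to the program that maximizes $\gamma$ subject to $Zu\ge\gamma\mathbf 1$ and $-\mathbf 1\le u\le\mathbf 1$. With $I=\operatorname{supp}p^*$, (R1) gives
$$
I=\{i:z_i^\top u=\gamma_\infty\},\qquad J=\{j:|u_j|=1\},\qquad u_j=\operatorname{sign}b_j\quad(j\in J).
$$
Consider the linear map
$$
\Pi y=\Big((u_jy_j-u_{j'}y_{j'})_{j,j'\in J},\ \big((z_i-z_{i'})^\top y\big)_{i,i'\in I}\Big).
$$
We show that its kernel is $\mathbb Ru$. Clearly $\Pi u=0$. If $\Pi y=0$, subtract a multiple of $u$ so that $y$ vanishes on $J$. The common value of $z_i^\top y$ over $i\in I$ is then $b^\top y=0$. All other constraints are slack at $u$, so $u+sy\in\mathcal M_\infty$ for small $s$. Uniqueness forces $y=0$. It follows that
$$
\operatorname{dist}(y,\mathbb Ru)\le C\|\Pi y\|_\infty\qquad\text{for all }y.\tag{12}
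$$

**Part 2.** Apply Lemma 10 with a small fixed $\vartheta$, and enlarge $t_2$ if necessary. By (1) and (6), on $[t_2,T_\Lambda]$ we have
$$
p_t[i]\ge c\quad(i\in I),\qquad -u_jg_t[j]\asymp G_t\quad(j\in J).
$$
The first bound gives $(z_i-z_{i'})^\top w_t=\log(p_t[i']/p_t[i])=O(1)$ for $i,i'\in I$.

Fix $j\in J$ and omit it from the notation. By (4), for $t_2<t\le T_\Lambda$, the ratios $\bar m_t/g_t$, $\bar v_t/g_t^2$, $\bar m_{t-1}/\bar m_t$ and $\bar v_{t-1}/\bar v_t$ are all $1+O(\eta_t)$. Put $\nu_i=\beta_i/(1-\beta_i)$. The moment recursions give
$$
\frac{g_t}{\bar m_t}=1+\nu_1\Big(1-\frac{\bar m_{t-1}}{\bar m_t}\Big)=1+\nu_1\log\frac{\bar m_t}{\bar m_{t-1}}+O(\eta_t^2),
$$
$$
\frac{g_t^2}{\bar v_t}=1+\nu_2\Big(1-\frac{\bar v_{t-1}}{\bar v_t}\Big)=1+\nu_2\log\frac{\bar v_t}{\bar v_{t-1}}+O(\eta_t^2).
$$
Define $Y_t[j]=\frac{\nu_2}2\log\bar v_t[j]-\nu_1\log|\bar m_t[j]|$. Dividing the square root of the second identity by the first gives
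$$
|\bar m_t|/\sqrt{\bar v_t}=1+Y_t-Y_{t-1}+O(\eta_t^2).
$$
Bias correction multiplies this ratio by $1+O(\beta_1^t+\beta_2^t)=1+O(\eta_t^2)$. The stability constant multiplies it by $1+O(\epsilon/G_t)$. Therefore
$$
u_j(w_{t+1}[j]-w_t[j])=\eta_t\big(1+Y_t[j]-Y_{t-1}[j]\big)+O\big(\eta_t^3+\eta_t\epsilon/G_t\big).\tag{13}
$$

**Part 3.** For every $j\in J$, we have $Y_t[j]=(\nu_2-\nu_1)\log G_t+O(1)$. Hence $X_t:=Y_t[j]-Y_t[j']$ is bounded for $j,j'\in J$. Since $\eta_t$ decreases, summation by parts gives
$$
\Big|\sum_{t_2<t<T_\Lambda}\eta_t(X_t-X_{t-1})\Big|\le2\eta_0\max_{t_2\le t\le T_\Lambda}|X_t|\le C .
$$
Subtract (13) for $j'$ from (13) for $j$, sum over $t_2<t<T_\Lambda$, and use (8). Together with the bound for $i,i'\in I$ in Part 2, this gives $\|\Pi w_{T_\Lambda}\|_\infty\le CQ_3$.

Also $\|w_T-w_{T_\Lambda}\|_2\le C(\Lambda+\eta_0)$. By (12), $w_T=su+O(Q_3)$ for some real $s$. Since $\rho(w_T)=\ell+O(1)$ and $Q_3=o(\ell)$, we obtain $s>0$ and $s\gamma_\infty=\ell+O(Q_3)$. $\square$

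## D Adam's Euclidean Hitting Time

Norms in this section are Euclidean, and constants are uniform over $u\in\mathcal M_\infty$.

### D.1 The Margin Along the Path

**Lemma 11.** *The recursion stops at some $m<2^n$, and $0<\|q_0\|<\dots<\|q_m\|=1/\gamma_2$. For $s\ge1$, we have $\rho(x_u(s))=s$ and*
$$
F(s):=\widehat\gamma_2(x_u(s))^{-2}=\max_{0\le k\le m}\Big(\|q_k\|^2+\frac{\|r_k\|^2}{s^2}\Big).\tag{14}
$$

*Proof.* Suppose $\rho(x_k)=s_k$, as holds for $k=0$. By the KKT conditions and Carathéodory's theorem for cones, there is $B_k\subseteq I_k$ with $(z_i)_{i\in B_k}$ linearly independent and
$$
q_k=\sum_{i\in B_k}\mu_iz_i,\qquad \mu_i>0,\qquad z_i^\top q_k=1\quad(i\in B_k).
$$
In particular, $\sum_i\mu_i=\|q_k\|^2$.

An index with $z_i^\top q_k<1$ lies outside $I_k$, so $s_{k+1}>s_k$. On $[s_k,s_{k+1}]$, the examples in $B_k$ have margin exactly $s$ and all others have margin at least $s$. Thus $\rho(x_u(s))=s$ there.

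If $s_{k+1}<\infty$, then $B_k\subseteq I_{k+1}$, so $\langle q_{k+1},q_k\rangle\ge\|q_k\|^2$. Moreover, $I_{k+1}$ contains an index with $z_i^\top q_k<1$, so $q_{k+1}\ne q_k$. Hence $\|q_{k+1}\|>\|q_k\|$. No set $I_k$ can therefore repeat, and the recursion stops. The last vector $q_m$ satisfies all $n$ constraints, so its norm is $1/\gamma_2$.

Finally, $\langle x_k,q_k\rangle=s_k\sum_i\mu_i=s_k\|q_k\|^2$, so $r_k\perp q_k$. On piece $k$ this gives
$$
\|x_u(s)\|^2=s^2\|q_k\|^2+\|r_k\|^2 .
$$
As a function of $s^2$, this is continuous and piecewise affine with increasing slopes. It is thus the maximum of its affine pieces, which proves (14). $\square$

### D.2 Proof of Theorem 5

Let $\Phi_h$ be the time-$h$ flow of $\dot W=\nabla f(W)$. It is nonexpansive because $f$ is concave. Put $x=x_{u_\epsilon}$ and $W(h)=\Phi_h(\ell x_0)$.

**Part 1: Adam and the flow.** For $t\ge T$, let $\theta_t=\eta_tE_t/\epsilon\asymp\eta_t/(1+V_t)$. By (2), (5) and (6),
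$$
w_{t+1}=w_t+\theta_t\nabla f(w_t)+O\Big(\theta_t\Big[\eta_t+\frac1{1+V_t}\Big]\Big).
$$
Also $\Phi_\theta(w)=w+\theta\nabla f(w)+O(\theta^2)$. Since $1+V_t\le C(t+1)$, we have $\eta_t\le C(1+V_t)^{-a}$. Therefore
$$
\|w_{t+1}-\Phi_{\theta_t}(w_t)\|\le C\eta_t(1+V_t)^{-1-a}.
$$
Because $V_{t+1}-V_t=\eta_t\le\eta_0$, these errors have a bounded sum over $t\ge T$. Let $H_t=\sum_{s=T}^{t-1}\theta_s\le C\log(1+V_t)$. Nonexpansiveness gives
$$
\|w_t-W(H_t)\|\le e_\epsilon+C.\tag{15}
$$

**Part 2: The flow and the path.** Let $X(h)$ start at $\ell x_0$ and traverse $\ell x(\cdot)$, with velocity on piece $k$ equal to
$$
\bar q_k=\frac{q_k}{\|q_k\|^2}=\sum_{i\in B_k}\pi_iz_i,\qquad \pi_i=\frac{\mu_i}{\|q_k\|^2}.
$$
This is a convex combination of examples that attain $\rho(X)$, so $\langle\bar q_k,X-W\rangle\le\rho(X)-\rho(W)$. By concavity of $f$,
$$
\frac12\frac{d}{dh}\|W-X\|^2\le f(W)-f(X)+\rho(X)-\rho(W)\le\log n .
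$$
Thus $\|W(h)-X(h)\|\le\sqrt{2h\log n}$ for every dataset.

Now assume (R2). On piece $k$, linear independence provides a vector $c_k$ with $z_i^\top c_k=-\log\pi_i$ for $i\in B_k$. The weights $p_i(X+c_k)$ are then proportional to $\pi_i$ on $B_k$. Hence
$$
\|\nabla f(X+c_k)-\bar q_k\|\le C\sum_{i\notin B_k}e^{-(z_i^\top X-\rho(X))}.
$$
On this piece, each $z_i^\top X-\rho(X)$ is nonnegative and affine in $h$, with slope $(z_i^\top q_k-1)/\|q_k\|^2$. Since $q_k=q_{B_k}$, (R2) makes this slope nonzero for $i\notin B_k$. The right side therefore has integral at most $C$ over the piece, whatever its length.

Concavity of $f$ gives, almost everywhere on the piece,
$$
\frac d{dh}\|W-X-c_k\|\le\|\nabla f(X+c_k)-\bar q_k\| .
$$
So $\|W-X\|$ grows by at most $2\|c_k\|+C$ on each of the finitely many pieces. Under (R2), we conclude that $\sup_h\|W(h)-X(h)\|\le C$.

**Part 3: The clock.** Write $X(H_t)=\ell x(s')$. By Lemma 11, $\rho(X(H_t))=\ell s'$. By Proposition 2, $\rho(w_t)=\ell\sigma_t+O(1)$. Both $\rho$ and $x$ are Lipschitz, so
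$$
\|w_t-\ell x(\sigma_t)\|\le C\big(1+\|w_t-X(H_t)\|\big).
$$
The theorem follows from (15), Part 2, the bound $H_t\le C\ell\sigma_t$, and Theorem 4. $\square$

### D.3 Proof of Theorem 6

Let $\Omega=(\gamma_2-\zeta)^{-2}$, $\omega=\Omega-\gamma_2^{-2}>0$, and $s_*=1+\kappa(u,\zeta)$. By Lemma 11, $\Omega-\|q_k\|^2\ge\omega$ and $\|r_k\|^2\le F(1)\le d/\gamma_\infty^2$. Hence $s_*\le C$. Since $F(1)\ge\gamma_{2|\infty}^{-2}>\Omega$, the term $k=0$ in (3) gives
$$
s_*^2\ge\frac{F(1)-\|q_0\|^2}{\Omega-\|q_0\|^2}\ge\frac{F(1)}\Omega\ge\frac{(\gamma_2-\zeta)^2}{\gamma_{2|\infty}^2}>1 .
$$
This proves $c\le\kappa\le C$.

By (3), $\|r_k\|^2\le s_*^2(\Omega-\|q_k\|^2)$ for all $k$, with equality for some $k$. Substituting into (14) yields
$$
\begin{aligned}
F(s)-\Omega&\ge\omega\,(s_*^2/s^2-1)&&(1\le s\le s_*),\\
F(s)-\Omega&\le-\omega\,(1-s_*^2/s^2)&&(s\ge s_*).
\end{aligned}\tag{16}
$$

Now take $u=u_\epsilon$. Let $\varrho=(e_\epsilon+\sqrt\ell)/\ell$ in the general setting and $\varrho=Q_3/\ell$ in the regular setting. Then $\varrho\ge1/\ell$ and $\varrho\to0$.

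By Theorem 5, $w_t/(\ell\sigma_t)$ lies within $C\varrho$ of $x(\sigma_t)/\sigma_t$, a point with margin $1$ and bounded norm. So, uniformly in $t\ge T$, we have $\rho(w_t)>0$ and
$$
\widehat\gamma_2(w_t)^{-2}=F(\sigma_t)+O(\varrho).
$$
By (16), there is a constant $C'$ such that the Euclidean gap exceeds $\zeta$ when $\sigma_t\le s_*-C'\varrho$, and is below $\zeta$ when $\sigma_t\ge s_*+C'\varrho$.

The sequence $\sigma_t$ increases from $1$ to $\infty$ in steps of size at most $\eta_0/\ell$. Thus, both at $t=\tau_\zeta$ and at the last time the gap exceeds $\zeta$,
$$
\log(1+V_t)=\kappa\ell+O(\varrho\ell).
$$
At these times $V_t\ge\epsilon^{-c}$, while $S_T=O(\ell)$. Hence $S_t\asymp1+V_t$, which finishes the proof. $\square$

## E Proofs of Propositions 3 and 8

*Proof of Proposition 3.* We use that a finite convex function has a unique subgradient almost everywhere.

For fixed $Z$, the function $y\mapsto\max_{\|u\|_\infty\le1}(\rho(u)+y^\top u)$ is convex, and every maximizer is a subgradient. These maximizers are the max-norm solutions for the translated data $z_i+y$. So the solution is unique for almost every translation.

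For fixed separable $Z$ and $s\in(0,\infty)^n$, consider the convex function
$$
s\mapsto\max\{s^\top\mu:\ \mu\ge0,\ \|Z^\top\mu\|_1\le1\}.
$$
Its maximizers are subgradients. Through $p_i=s_i\mu_i/s^\top\mu$, they correspond to the dual solutions for the rescaled data $z_i/s_i$. So the dual solution is unique for almost every rescaling.

The exceptional sets are semialgebraic, hence measurable, and Fubini's theorem gives (R1) almost everywhere. A failure of (R2) places some $z_i$ on a hyperplane determined by the other examples, which is a null event. For (R3), each $g_0[j]$ is a nonzero real-analytic function of $Z$, so its zero set is null. $\square$

*Proof of Proposition 8.* A single example $z=M(1,2)$ with $M\ge1$ is a regular dataset. On it, coordinate $j$ increases at step $t$ by
$$
\eta_t\,\frac{\tilde m_t}{\sqrt{\tilde v_t}+\epsilon/z[j]},
$$
where $\tilde m_t$ and $\tilde v_t$ are the bias-corrected averages of $G_t$ and $G_t^2$.

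(i) Take $M=1$ and $w_0=(0,1)$. Then $w_t[2]\ge w_t[1]+1$ for all $t$, and $w_T[2]=O(\ell)$. The max-norm gap at $T$ is $(w_T[2]-w_T[1])/w_T[2]\ge c/\ell$.

(ii) Take $w_0=0$ and $\vartheta\in(\sqrt{\beta_2},\beta_1)$. Suppose that $t<T$ and $G_k\le\vartheta^k$ for all $k\le t$. Then $\epsilon\le\vartheta^t/\delta$, $\tilde v_t\le C\vartheta^{2t}$, and $\tilde m_t\ge(1-\beta_1)\beta_1^t/2$. Hence
$$
z^\top w_{t+1}\ge cM\eta_t(\beta_1/\vartheta)^t,
$$
with $c$ independent of $M$. Choose $M$ so that the right side is at least $(t+1)\log(1/\vartheta)$ for every $t$. Then $G_{t+1}\le\vartheta^{t+1}$, and by induction the displayed bound holds for all $t<T$. Since $z^\top w_{T-1}\le\ell+\log(1/\delta)$, we get $T=O(\log\ell)$.

(iii) Take
$$
z_1=(1,2,1,-1),\qquad z_2=(1,2,-1,1),\qquad z_3=(2,4,1,1).
$$
Write $y=w[1]+2w[2]$, $\chi=w[3]-w[4]$ and $\psi=w[3]+w[4]$. The margins are $y\pm\chi$ and $2y+\psi$. Thus
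$$
\gamma_\infty=3,\qquad \mathcal M_\infty=\{(1,1,s,s):|s|\le1\},\qquad \Delta_{\rm geom}=\sqrt5-3/\sqrt2>0 .
$$
The path has one piece, with $q_0=(1,2,0,0)/5$ and $\|r_0\|_2^2=(1+10s^2)/45$. So $\kappa$ is strictly increasing in $|s|$. Write $u_\epsilon=(1,1,s_\epsilon,s_\epsilon)$. By Corollary 7, it suffices to separate $|s_\epsilon|$ for two initializations.

First let $w_0=0$. By symmetry, $\chi_t=0$ and $g_t[3]=-\alpha_3(w_t)/3<0$ for all $t$. Also $z_3^\top w_t\le8S_t$. While $S_t\le\ell/9$, we thus have $\alpha_3\ge\epsilon^{8/9}/2$. During this period $t<T$, and coordinate $3$ moves with speed $1-o(1)$. Hence $s_\epsilon\ge1/3-o(1)$.

For the second initialization, define $\bar\chi_t=2\sum_{k\ge0}(-1)^k\eta_{t+k}$. Then $\bar\chi_t+\bar\chi_{t+1}=2\eta_t$, and convexity of the schedule gives $\eta_t\le\bar\chi_t\le2\eta_t$. Start from $\psi_0=0$, $\chi_0=\bar\chi_0$ and a large constant $y_0$. Put $d_t=\chi_t-(-1)^t\bar\chi_t$.

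The sequence $\psi_t$ is nondecreasing, because $g_t[3]+g_t[4]<0$ and $x\mapsto x/(|x|+\epsilon)$ is odd and increasing. For $t\le T$ we also have $y_t\ge y_0+cS_t$, with $c$ independent of $y_0$.

Suppose $t<T$ and $|d_t|\le\eta_t/2$. Then
$$
(-1)^t(\alpha_2-\alpha_1)\ge c\eta_te^{-y_t},\qquad \alpha_3\le e^{-2y_t},\qquad G_t\le Ce^{-y_t}.
$$
As $a<1$, a large $y_0$ makes $e^{-y_t}/\eta_t$ uniformly small. So $g_t[3]$ and $-g_t[4]$ both have sign $(-1)^t$ and magnitude at least $c\eta_tG_t$. The update then gives
$$
|d_{t+1}-d_t|+|\psi_{t+1}-\psi_t|\le C\epsilon/G_t .
$$
Let $T'$ be the last time with $S_{T'}\le S_T-N\log\ell$. Since $T$ is polynomial in $\ell$, (1) gives $\sum_{t<T'}\epsilon/G_t=o(\eta_T)$ for a large constant $N$. By induction, $|d_t|\le\eta_t/2$ up to time $T'$, and $\psi_{T'}=o(1)$. The remaining steps change $\psi$ by $O(\log\ell)$. Therefore $s_\epsilon\to0$. $\square$

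## F Multiclass Extension

For softmax cross-entropy, use one vector $z_{ic}$ for each example $i$ and incorrect class $c$, chosen so that $z_{ic}^\top w$ is the correct logit minus logit $c$. Then
$$
L=\frac1n\sum_i\log\Big(1+\sum_ce^{-z_{ic}^\top w}\Big),\qquad
\alpha_{ic}=\frac{e^{-z_{ic}^\top w}}{1+\sum_{c'}e^{-z_{ic'}^\top w}},\qquad G=\frac1n\sum_{i,c}\alpha_{ic}.
$$
Property (P1) follows by differentiation. Property (P2) follows from $\alpha_{ic}=e^{-z_{ic}^\top w}(1-\sum_{c'}\alpha_{ic'})$. Property (P3) holds because all margins are bounded below on a sublevel set of $L$.

Appendices A–D use no other property of the loss. The general-setting statements of Theorems 4–6 and Corollary 7 therefore hold with the $z_{ic}$ in place of the $z_i$.
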